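# Robust subspace clustering with decaying spectra: what the LASSO sees that nearest neighbors do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** When points are spread uniformly on their subspaces, sparse subspace clustering and nearest-neighbor rules have nearly the same guarantees. We ask what distinguishes them when the clusters have unequal variances in different directions. For Gaussian clusters with arbitrary covariance matrices, we show that the LASSO implicitly whitens each point with respect to its own unknown cluster. This yields an affinity that depends on the penalty, a sharp threshold in this affinity for the absence of false discoveries, and a formula for the number of true discoveries. There are three consequences. The two-step procedure of Soltanolkotabi, Elhamifar and Candès can be error free where every pairwise rule for choosing neighbors performs at chance. Lowering the penalty can remove all false discoveries. Finally, the number of true discoveries in dimension $d$ stays of order $d$, rather than $d/\log\rho$, as the sampling density $\rho$ grows polynomially. The proofs rest on a pointwise bound for the exact joint density of the LASSO coefficients and residual.

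## 1. Introduction

### 1.1. Motivation

Sparse subspace clustering [6] regresses each data point on the others and links it to the points selected. Soltanolkotabi, Elhamifar and Candès [13] proved that a suitably tuned LASSO makes no false links on noisy data, provided the points are uniform on subspaces of small affinity. Heckel and Bölcskei [7] then obtained almost the same guarantee by linking each point to its nearest neighbors. This theory gives little reason to solve the regressions.

The motion capture experiment in [13] tells a different story. The nearest-neighbor baseline has clustering errors of 17% and 12%, against about 4% for the LASSO. The data are also far from the model: the affinities exceed 0.75, and the singular values within a cluster decay quickly. A footnote in [13] suggests that concentration along a few directions should make the problem harder.

This raises our question. *If the spectrum of a cluster is not flat, which notion of closeness decides whether the regression makes false discoveries, and is it the one that governs nearest neighbors?* We identify this notion and prove a sharp threshold for it. Roughly, inner products respond to the energy that two clusters share, while the LASSO responds to the number of directions they share. The two coincide for flat spectra, so the uniform model cannot tell them apart.

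### 1.2. Problem formulation and model

We observe $N$ independent points in $\mathbb R^n$, arranged as the columns of $Y$. For $\ell=1,\dots,L$, there are $N_\ell$ points with law $\mathcal N(0,\Sigma_\ell)$. The covariances are unknown and arbitrary, up to a choice of units ensuring $\|\Sigma_\ell\|\le1$. They may be singular and need not commute. Noise, white or colored, is part of $\Sigma_\ell$.

If $P_\ell$ projects onto a subspace of dimension $d_\ell$, then
$$\Sigma_\ell=P_\ell/d_\ell+\sigma^2I/n \tag{1.1}$$
is the Gaussian version of the semirandom model of [12, 13]. We call it the *flat model*. We do not renormalize the points.

We study the regression of one point $y=y_i$ from cluster 1, and write $\Sigma=\Sigma_1$, $m=N_1-1$ and $M=N+n$. The positive eigenvalues of $\Sigma$ are $s_1,\dots,s_p$, with eigenvectors $e_1,\dots,e_p$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $c,C$ denote positive numerical constants.

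### 1.3. What makes two clusters close?

#### 1.3.1. Dimension at a scale

A decaying spectrum has a different dimension at each resolution. For a *scale* $\mu>0$, put
$$U_\mu=\Sigma(\Sigma+\mu I)^{-1},\qquad D_j(\mu)=\operatorname{tr}U_\mu^j,\qquad \delta(\mu)=D_2(\mu)/D_1(\mu).$$
The eigenvalues of $U_\mu$ are $u_a=s_a/(s_a+\mu)$. Thus $D_1$ and $D_2$, the usual degrees of freedom of ridge regression, are soft counts of the eigenvalues above $\mu$.

#### 1.3.2. Affinity at a scale

**Definition 1.1.** Let $F_{\ell,\mu}=\Sigma_\ell^{1/2}\Sigma^{1/2}(\Sigma+\mu I)^{-1}$. The affinity of cluster $\ell$ to cluster 1 at scale $\mu$ is given by
$$\operatorname{aff}_\mu(\ell)^2=\frac{\|F_{\ell,\mu}\|_F^2}{D_2(\mu)}=\sum_a\frac{u_a^2}{D_2(\mu)}\cdot\frac{e_a^T\Sigma_\ell e_a}{s_a}.$$
The *spread* of the overlap is $q_\mu(\ell)=\|F_{\ell,\mu}\|_F^2/\|F_{\ell,\mu}\|^2\ge1$, with the convention $0/0=1$.

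The squared affinity is an average of variance ratios. All directions with $s_a\gg\mu$ receive about the same weight, however strong they are. At the two extremes,
$$\operatorname{aff}_\infty(\ell)^2=\frac{\operatorname{tr}\Sigma_\ell\Sigma}{\operatorname{tr}\Sigma^2},\qquad \operatorname{aff}_0(\ell)^2=\frac{\operatorname{tr}\Sigma_\ell\Sigma^\dagger}{p}.$$
The first is the mean squared inner product across clusters, divided by the same quantity within the cluster. It is the contrast available to nearest neighbors.

In the noiseless flat model, $\operatorname{aff}_\mu(\ell)^2=\operatorname{tr}(P_1P_\ell)/d_\ell$ for every $\mu$. For equal dimensions, this is the squared affinity of [13].

## 2. The LASSO as a whitening filter: methods and concepts

### 2.1. The regression and its performance metrics

We consider
$$\hat\beta(\lambda)=\arg\min_{\beta:\ \beta_i=0}\ \tfrac12\|y-Y\beta\|^2+\lambda\|\beta\|_1. \tag{2.1}$$
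Following [13], a nonzero coefficient is a *true discovery* if its point belongs to cluster 1, and a *false discovery* otherwise.

The *two-step procedure* of [13] first finds the vector $\beta^\star$ of least $\ell_1$ norm with $\beta_i=0$ and $\|y-Y\beta\|\le2\sigma$. It then solves (2.1) with $\lambda=\alpha/\|\beta^\star\|_1$, for a constant $\alpha$.

### 2.2. From the penalty to the scale

Let $Z$ be standard normal, with density $\varphi$, and set
$$Q(t)=\mathbb P(|Z|>t),\qquad v_j(t)=\mathbb E\big[(|Z|-t)^j\,\big|\,|Z|>t\big].$$

We first argue informally. Regress $y$ on its own cluster, and let $r$ be the residual. There are no false discoveries exactly when $|y_j^Tr|\le\lambda$ for every outside point. So the LASSO screens candidates against $r$, whereas nearest neighbors screen them against $y$.

A fit with $k$ points resolves about $k$ directions, which determines a scale through $D_1(\mu)=k$. We shall see that $r$ is then distributed approximately as a multiple $\tau$ of $\mu(\Sigma+\mu I)^{-1}y$. That is, the point is whitened by the covariance of its own cluster. A candidate from cluster $\ell$ then has a score with standard deviation $\tau\mu\sqrt{D_2}\operatorname{aff}_\mu(\ell)$. Asking that $k$ of the $m$ true candidates pass the threshold suggests the calibration
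$$mQ(t_\mu)=D_1(\mu),\qquad \tau_\mu=\big(1-v_2(t_\mu)\delta(\mu)\big)^{-1/2},\qquad \lambda_\mu=t_\mu\tau_\mu\,\mu\sqrt{D_2(\mu)}. \tag{2.2}$$

We take (2.2) as a definition. Lemma 8.1 shows that $\lambda_\mu$ increases strictly with $\mu$, so the scale simply relabels the penalty. The algorithm does not need to know it.

## 3. Theoretical results

Call a scale $\mu$ *admissible* if $\lambda_\mu\ge M^{-10}$ and two conditions hold.

- *Sampling condition.* $m\ge2D_1(\mu)$.
- *Dimension condition.* $\varepsilon_\mu:=(1+t_\mu^2)\sqrt{\log M/D_2(\mu)}\le c_0$, where $c_0$ is a small numerical constant.

The admissible scales form a compact interval, possibly empty. Since $t_\mu^2\asymp\log(m/D_1)$, the second condition asks for $D_2\gtrsim\log M$ at bounded density. At any density it is implied by $D_2\gtrsim\log^3M$.

### 3.1. Main results

**Theorem 3.1 (No false discoveries).** *There is a numerical constant $c_1>0$ such that, with probability at least $1-M^{-5}$, the solution $\hat\beta(\lambda_\mu)$ has no false discovery at any admissible $\mu$ obeying*
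$$\max_{\ell\ne1}\ \operatorname{aff}_\mu(\ell)\Big(1+\sqrt{\log M/q_\mu(\ell)}\Big)\le\frac{c_1t_\mu}{\sqrt{\log M}}. \tag{3.1}$$

**Theorem 3.2 (Number of true discoveries).** *With probability at least $1-M^{-5}$, the following holds at every admissible $\mu$ at which $\hat\beta=\hat\beta(\lambda_\mu)$ has no false discovery:*
$$\begin{aligned}\|\hat\beta\|_0&=(1+O(\varepsilon_\mu))\,D_1(\mu),\\ \|\hat\beta\|_1&=(1+O(\varepsilon_\mu))\,\tau_\mu v_1(t_\mu)\sqrt{D_2(\mu)},\\ \|y-Y\hat\beta\|^2&=\tau_\mu^2\,\mu D_1(\mu)\big(1-\delta(\mu)+O(\varepsilon_\mu)\big).\end{aligned} \tag{3.2}$$

**Theorem 3.3 (Sharp threshold).** *Fix an admissible $\mu$, and put*
$$a_\ell^\pm=\operatorname{aff}_\mu(\ell)\Big(1\pm C\varepsilon_\mu\pm C\sqrt{\log M/q_\mu(\ell)}\Big)_+,\qquad V^\pm=\sum_{\ell\ne1}N_\ell\,Q(t_\mu/a_\ell^\pm).$$
*Then*
$$1-V^+-M^{-5}\le\mathbb P\big(\hat\beta(\lambda_\mu)\text{ has no false discovery}\big)\le e^{-V^-}+M^{-5}.$$

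All the constants are numerical; in particular, none involves a condition number. The first two theorems are uniform in the penalty, so they cover data-driven choices. A union bound extends them to all $N$ regressions. Since $q_\mu\ge1$, condition (3.1) follows from $\operatorname{aff}_\mu\le c/\log M$, which has the form of the affinity condition in [13].

Theorem 3.3 shows that Definition 1.1 is the right one. Take two clusters with $N_2\to\infty$, $\varepsilon_\mu\to0$ and $q_\mu(2)/\log M\to\infty$. The probability of no false discovery drops from one to zero as the ratio
$$\operatorname{aff}_\mu(2)\sqrt{2\log N_2}\,/\,t_\mu \tag{3.3}$$
crosses one.

### 3.2. A smaller penalty can be safer

The tuning principle of [13] guards against false discoveries by making $\lambda$ large. With decaying spectra, this can go the wrong way.

**Corollary 3.4.** *Take two clusters of $p$ points each in $\mathbb R^{2p}$, both with eigenvalues $a^{-2}$, $1\le a\le p$. Suppose that their first $d_0=\lfloor p^b\rfloor$ eigenvectors coincide, where $0<b<1$, and that all the remaining ones are mutually orthogonal. Let $x_*$ solve*
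$$\frac2\pi\Big(\arctan x+\frac{x}{1+x^2}\Big)=1-b. \tag{3.4}$$
*Fix $x>0$, set $\mu=(x/d_0)^2$, and let $p\to\infty$. With probability tending to one:*

- *if $x>x_*$, then $\hat\beta(\lambda_\mu)$ has false discoveries;*
- *if $x<x_*$, it has no false discovery and $(1+o(1))\pi d_0/(2x)$ true ones.*

Here the shared directions carry all but a fraction $O(1/d_0)$ of the energy. Still, the false discoveries disappear once the penalty is small enough to look past those directions.

## 4. Sparse regression versus nearest neighbors

A *pairwise rule* picks a prescribed number $K\ge1$ of neighbors for $y_i$, using any function of the norms $(\|y_j\|)_j$ and the inner products $(y_i^Ty_j)_j$. This covers the choice of neighbors in the baseline of [13] and in [7], with or without normalization.

Let $P_0,P_1,\dots,P_L$ project onto mutually orthogonal subspaces of dimensions $d_0,d,\dots,d$, and put
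$$\Sigma_\ell=\frac{1-\eta}{d_0}P_0+\frac\eta dP_\ell+\frac{\sigma^2}nI. \tag{4.1}$$
Draw $N=\lceil L\rho d\rceil$ points with independent uniform labels. We fix $L\ge2$, $\eta\in(0,1]$, $0<\sigma^2\le\eta/4$ and $\gamma\in(0,1/2)$. We let $d\to\infty$ with
$$d^\gamma\le d_0\le d^{1-\gamma},\qquad d^{1+\gamma}\le n\le d^{1/\gamma},\qquad 5\le\rho\le d^{1/\gamma}.$$

**Theorem 4.1 (Separation).**

*(a) Suppose $C\sigma^2\le\alpha\le c\eta$. With probability tending to one, the two-step procedure makes no false discovery, and between $d/11$ and $3d$ true discoveries, in each of the $N$ regressions.*

*(b) If $\eta<1$, the expected fraction of true neighbors under any pairwise rule is at most $1/L+o(1)$.*

*(c) Both statements persist if the mixture is replaced by $n^2$ independently and uniformly rotated copies of itself, with $n^2N$ points in all. The pooled covariance is then, with probability tending to one, within a factor $1+o(1)$ of a multiple of the identity.*

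In (4.1), one could help nearest neighbors by deleting the leading principal components of the data. Part (c) shows that the advantage of the LASSO survives when the mixture has no leading components. Each regression performs the whitening suited to its own cluster.

The case $\eta=1$ is the flat model. There, [13] proves a lower bound of order $d/\log\rho$ on the number of true discoveries, and suggests that this order is correct. Part (a) shows that for Gaussian points the order is $d$ at all polynomial densities.

## 5. Comparisons with other works

*Subspace clustering.* Deterministic sufficient conditions for the absence of false discoveries appear in [6, 12, 16]. Those of [12, 16] compare an inradius with correlations against the direction of the dual solution. They are evaluated under uniform sampling, where rotation invariance gives the law of that direction. Finding this law without the symmetry is our main task. To our knowledge, neither a threshold for general covariances nor a separation like Theorem 4.1 was known.

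Rahmani and Atia [11] put forward, for a different algorithm, the idea that an optimized direction screens neighbors better than the point itself. Wang, Wang and Singh [15] obtain at least $d$ nonzero coefficients under a restricted eigenvalue assumption and a restriction on the penalty. Li and Gu [9] show that spectral clustering of thresholded inner products tolerates many false links. Theorem 4.1(b) concerns the choice of neighbors only, and does not bound what later processing can achieve.

*Precise analysis of the LASSO.* The relations (2.2) are state evolution equations of the kind established by Bayati and Montanari [4], and [13] anticipated that such a calculation should be possible in the flat model. Miolane and Montanari [10] give results uniform in the penalty. Celentano, Montanari and Wei [5] allow well-conditioned correlation between covariates. Alrashdi et al. [1] allow correlation between observations, as we do, in proportional asymptotics.

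Our problem needs more than averaged control of the residual. We must estimate $r^T\Sigma_\ell r$ to small relative error even when it is a vanishing fraction of $r^T\Sigma r$, for any spectrum and at unbounded densities.

Zhou [17] derived an exact density from the optimality conditions for a fixed design. Asgari, Montanari and Saeed [2] used the Kac–Rice formula to obtain sharp asymptotics for empirical risk minimization. Our proof builds on both ideas. The pointwise comparison in Lemma 8.2 appears to be new.

## 6. Numerical illustration

We report no new simulations, but our formulas can be compared with two constants found empirically in [13]. In the flat model with $d\ll n$, write $u=1/(1+\mu d)$. To first order,
$$D_1=d\Big(u+\frac{\sigma^2u}{1-u}\Big),\qquad D_2=du^2,\qquad \lambda_\mu=\frac{t_\mu\tau_\mu(1-u)}{\sqrt d}.$$

- For $\rho=5$ and $\sigma=0.25$, we get $d/2$ discoveries at $\lambda\approx0.97/\sqrt d$. The simulations in [13] find about $d/2$ at $\lambda=1/\sqrt d$.
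- For $\rho=5$ and $\sigma=0.3$, the residual norm equals $2\sigma$ at $u\approx0.535$. There, (3.2) gives $\|\beta^\star\|_1\approx0.25\sqrt d$. The observed value is $\sqrt d/4$, and it is the source of the recommendation $\alpha=1/4$ in [13].

## 7. Discussion and open problems

The LASSO discounts a direction once it has resolved it, and this lets it see past strong shared structure. Three questions remain.

- Our argument uses exact Gaussian densities. Do the same formulas hold for normalized or non-Gaussian points?
- Beyond the threshold (3.3), we show that false discoveries occur, but we do not count them.
- As in [13], we analyze the regression step only. It would be useful to know how a decaying spectrum affects the spectral step.

## 8. Proofs

An admissible scale exists only if $M\ge c_0^{-2}$, so we may assume that $M$ is large.

### 8.1. Preliminaries

Given $|Z|>t$, the overshoot $|Z|-t$ has density proportional to $e^{-tx-x^2/2}$ on $x>0$. Hence $v_1$ and $v_2$ decrease in $t$. The density is also strongly log-concave. So a 1-Lipschitz function of independent overshoots, like one of independent standard normals, deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$ [8].

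Integration by parts gives
$$v_2(t)=1-tv_1(t),\qquad -\frac{d\log Q}{d\log t}=t^2+tv_1(t)\in[t^2,1+t^2]. \tag{8.1}$$
If $Q(t)\le1/2$, then $t>0.67$ and $v_2(t)<0.6$. At admissible scales, therefore, $1\le\tau_\mu^2\le2.5$. We also have $t_\mu^2\le2\log M$ and $\lambda_\mu\le M$ there.

**Lemma 8.1.** *Let $H(\mu,t)=t^2\mu^2D_2(\mu)/(1-v_2(t)\delta(\mu))$, so that $\lambda_\mu^2=H(\mu,t_\mu)$. Then*
$$\frac{d\log D_1}{d\log\mu}=-(1-\delta),\qquad \frac{\partial\log H}{\partial\log\mu}\ge\delta,\qquad 1\le\frac{\partial\log H}{\partial\log t}\le2.$$
*Consequently, $d\log\lambda_\mu^2/d\log\mu\ge1/(1+t_\mu^2)$.*

*Proof.* We have $du_a/d\log\mu=-u_a(1-u_a)$, which gives the first identity. By Cauchy–Schwarz, $D_3/D_2\ge\delta$, so
$$\frac{\partial\log H}{\partial\log\mu}=\frac{2D_3/D_2-v_2\delta(1+\delta)}{1-v_2\delta}\ge\delta\,\frac{2-v_2-v_2\delta}{1-v_2\delta}\ge\delta.$$
Next, $H/t^2$ decreases in $t$, while $H/t=\mu^2D_2/((1-\delta)/t+\delta v_1)$ increases. The last claim follows from these bounds and (8.1). ∎

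*Uniqueness.* We argue as in [14]. Suppose the points with $|y_j^Tr|=\lambda$ are linearly dependent, where $r$ is the residual. Then, up to signs, one of them lies in the affine hull of linearly independent others. Such a hull misses the origin, so it has probability zero under a centered Gaussian law. Almost surely, then, the LASSO on any subset of the points has a unique solution for all $\lambda>0$. Its selected points are linearly independent, and its path is continuous and piecewise linear.

*The oracle problem.* This is (2.1) restricted to cluster 1. From now on, $\beta$ and $r$ denote its solution and residual, $A$ its support, and $k=|A|\le p$. The full problem has no false discovery if and only if
$$|y_j^Tr|\le\lambda\quad\text{for all } j \text{ outside cluster 1}, \tag{8.2}$$
and the two solutions then agree.

We work in the range of $\Sigma$, in its eigenbasis, and put $\Gamma=\Sigma^{-1}$. The response is $\Sigma^{1/2}g$ and the covariates are $\Sigma^{1/2}G$, where $[g,G]$ is a standard Gaussian $p\times(m+1)$ matrix. With $w=\Sigma^{1/2}r$, the optimality conditions are
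$$\Gamma w+G_A\beta_A=g,\qquad G_A^Tw=\lambda\operatorname{sgn}\beta_A,\qquad \|G_{A^c}^Tw\|_\infty\le\lambda. \tag{8.3}$$

On each piece of the path, $r/\lambda$ is a constant plus $1/\lambda$ times a projection of $y$. Thus, when $\|y\|\le M$,
$$r/\lambda\ \text{ and }\ w/\lambda\ \text{ are $M^{21}$-Lipschitz on }\lambda\ge M^{-10}. \tag{8.4}$$

### 8.2. The density of the solution

Fix $\lambda$. For $\theta=(\tau,\omega,\mu,\kappa)\in(0,\infty)^4$, write
$$t=\lambda/\omega,\qquad h=(\Gamma+I/\mu)w/\tau,\qquad \xi=\kappa\beta/\omega.$$
Note that $w=\tau\mu U_\mu h$.

Let $\mathbb P_\theta$ be the law of $(w,\beta)$ under which $h$ is standard normal and, independently, the $\xi_j$ are i.i.d. copies of $\operatorname{sgn}(Z)(|Z|-t)_+$. Densities refer to Lebesgue measure for $w$, and to Lebesgue measure plus a unit atom at zero for each $\beta_j$. The density of $\mathbb P_\theta$ is
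$$f_\theta=\frac{\det(\Gamma+I/\mu)}{(2\pi\tau^2)^{p/2}}\,e^{-\|h\|^2/2}\,(1-Q(t))^{m-k}\prod_{j\in A}\frac\kappa\omega\varphi(t+|\xi_j|). \tag{8.5}$$

When $k\ge1$ and $w\neq 0$, define $\hat\theta=\hat\theta(w,\beta)$ as the unique positive solution of
$$\tau^2=1+\|\beta\|^2,\qquad\omega=\|w\|,\qquad\kappa=k\mu,\qquad\kappa\tau^2=w^T\Gamma w+\omega^2/\mu. \tag{8.6}$$

Finally, let $\pi_\mu$ be the law of a sum of independent Bernoulli variables with means $u_a$. If $E_k$ is the $k$th elementary symmetric polynomial in $s_1,\dots,s_p$, then $\pi_\mu(k)=\mu^{-k}E_k/\det(I+\Sigma/\mu)$.

**Lemma 8.2.** *On $\{k\ge1\}$, the oracle pair $(w,\beta)$ has a density $f$ obeying*
$$f\le3\sqrt k\,\tau\,(1+kt^2)(1+\|h\|^2)\,\pi_\mu(k)\,f_\theta,\qquad\text{where }\theta=\hat\theta(w,\beta).$$

*Proof.* We use the Kac–Rice formula [3, Theorem 6.2]. Let $\Psi$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^D$ to $\mathbb R^D$. Suppose it has a nondegenerate law at each point and almost surely no degenerate zero. Then its zeros have intensity
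$$p_{\Psi(z)}(0)\ \mathbb E\big[|\det\Psi'(z)|\ \big|\ \Psi(z)=0\big].$$

Fix $A$ with $1\le k\le p$ and a sign vector $\varsigma$. On $\{w\ne0\}$, take
$$\Psi(w,\beta_A)=(\Gamma w+G_A\beta_A-g,\ G_A^Tw-\lambda\varsigma).$$
Here $|\det\Psi'|=\det\Gamma\cdot\det(G_A^T\Sigma G_A)$, which is almost surely positive.

Let $\bar w=w/\omega$, let $\Pi$ project onto $\bar w^\perp$, and set $S=w^T\Gamma w+\lambda\|\beta\|_1$. The variables
$$x=G_A^T\bar w,\qquad \bar w^Tg,\qquad x'=\Pi(g-G_A\beta_A)/\tau$$
are independent standard Gaussians of dimensions $k$, $1$ and $p-1$. The value of $\Psi$ is an affine function of them, with Jacobian $\omega^k\tau^{p-1}$. When $\operatorname{sgn}\beta_A=\varsigma$, it vanishes exactly if they equal $t\varsigma$, $S/\omega$ and $\Pi h$.

The columns outside $A$ independently satisfy (8.3) with probability $(1-Q(t))^{m-k}$. Therefore
$$f=(1-Q(t))^{m-k}\,\frac{\varphi(t)^k}{\omega^k}\,\varphi(S/\omega)\,\frac{e^{-\|\Pi h\|^2/2}}{(2\pi\tau^2)^{(p-1)/2}}\,\det\Gamma\cdot\mathcal D, \tag{8.7}$$
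where $\mathcal D$ is the conditional expectation of $\det(G_A^T\Sigma G_A)$.

To bound $\mathcal D$, write $G_A=\bar wx^T-x'\beta_A^T/\tau+G'$, where $G'$ is independent of the three conditioning variables. By Cauchy–Binet, the determinant is a positive combination of squared $k\times k$ minors of $G_A$. Each minor is affine in $x$ for fixed $x'$, and affine in $x'$ for fixed $x$, because these enter through rank-one terms.

For an affine function $\phi$ of a standard Gaussian vector $x$, Cauchy–Schwarz gives $\phi(x_0)^2\le(1+\|x_0\|^2)\,\mathbb E\phi(x)^2$. Applying this twice,
$$\mathcal D\le(1+kt^2)(1+\|h\|^2)\,\mathbb E\det(G_A^T\Sigma G_A)=(1+kt^2)(1+\|h\|^2)\,k!\,E_k.$$

Now divide (8.7) by (8.5):
$$\frac f{f_\theta}=\frac{\tau\,\mathcal D\,e^{\mathcal E}}{\kappa^k\det(I+\Sigma/\mu)},\qquad 2\mathcal E=(\bar w^Th)^2+2t\|\xi\|_1+\|\xi\|^2-S^2/\omega^2.$$
By (8.6), $\bar w^Th=\kappa\tau/\omega$ and $\kappa^2\tau^2=\kappa\,w^T\Gamma w+k\omega^2$. Hence
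$$2\omega^2\mathcal E=2\kappa^2\tau^2+2\kappa\lambda\|\beta\|_1-\kappa^2-S^2=2k\omega^2-(S-\kappa)^2,$$
and so $\mathcal E\le k$. The lemma follows from $\kappa=k\mu$ and $k!\,e^k/k^k\le3\sqrt k$. ∎

### 8.3. Transferring concentration

Lemma 8.2 loses only a polynomial factor. Sufficiently rare events for the product laws are therefore rare for the LASSO.

**Lemma 8.3.** *Fix $\lambda\ge M^{-10}$ and $\nu>0$, and let $\Delta=C\sqrt{\log M}$. The following holds with probability at least $1-M^{-200}$. If $k\ge1$, then with $\theta=\hat\theta$,*
$$\big|\sqrt k-\sqrt{D_1(\mu)}\big|\le\Delta,\qquad\big|\sqrt k-\sqrt{mQ(t)}\big|\le\Delta, \tag{8.8}$$
$$\big|\|\xi\|-\sqrt{kv_2(t)}\big|\le\Delta,\qquad\big|\|\xi\|_1-kv_1(t)\big|\le\Delta\sqrt k, \tag{8.9}$$
$$\big|\|Fh\|-\|F\|_F\big|\le\Delta\|F\|\quad\text{for }F=U_\nu,\ U_\mu,\ \Sigma^{-1/2}U_\mu\text{ and every }F_{\ell,\mu}. \tag{8.10}$$
*If $k=0$, then $mQ(t)\le\Delta^2$ for $t=\lambda/\|w\|$, and (8.10) holds for $F=U_\nu$ with $h=g$.*

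*Proof.* If $k=0$, then $w=\Sigma g$. Given $g$, this case has probability $(1-Q(t))^m\le e^{-mQ(t)}$. Together with Gaussian concentration, this proves the last sentence.

Now let $k\ge1$. Outside an event of probability $e^{-M^2/8}$, we have $\|[g,G]\|_F\le M$. Then (8.3) gives $t\le M$ and $\|\Gamma w\|\le M\tau$. Comparing the objective with its value at zero gives $\omega\le M$ and $\tau\le M^{12}$.

By (8.6), the numbers $\kappa\tau/\omega$ and $\omega/(\mu\tau)$ have product $k$ and difference in $[0,M]$. Both thus lie in $[1/(2M),2M]$. So $(w,\beta)$ belongs to the set $\Omega$ on which
$$t,\ \|h\|,\ \|\xi\|\le3M,\qquad\hat\theta\in[M^{-25},M^{25}]^4.$$

Round the logarithms of the coordinates of $\hat\theta$ to multiples of $M^{-5}$. The rounded parameter $\theta$ takes at most $M^{24}$ values. By (8.5) and the bound $2t\varphi(t)\le1-Q(t)$, the derivatives of $\log(\pi_\mu(k)f_\theta)$ in these logarithms are $O(M^3)$. Lemma 8.2 therefore gives $f\le M^{19}\pi_\mu(k)f_\theta$ on $\Omega$.

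Rounding changes the left sides of (8.8) and (8.9) by at most 1, and that of (8.10) by at most $\|F\|$. Let $B_\theta$ be the event that one of (8.8)–(8.10) fails for the fixed parameter $\theta$, with $\Delta/2$ in place of $\Delta$. The probability of failure within $\Omega$ is then at most
$$M^{43}\max_\theta\ \mathbb E_\theta\big[\pi_\mu(k)1_{B_\theta}\big].$$

For a sum $X$ of independent Bernoulli variables, Chernoff's bound gives $\mathbb P(X=k)\le\exp(-(\sqrt k-\sqrt{\mathbb EX})^2)$. Applied to $\pi_\mu$, this handles the first inequality in (8.8). It also handles the second, since $k$ is binomial under $\mathbb P_\theta$.

Under $\mathbb P_\theta$, the vector $h$ is standard normal and, given $A$, the nonzero $|\xi_j|$ are independent overshoots. Lipschitz concentration thus handles (8.9) and (8.10). The maximum above is at most $CMe^{-c\Delta^2}$, which suffices. ∎

### 8.4. Locating the scale

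**Proposition 8.4.** *Fix an admissible scale $\mu_*$ and let $\lambda=\lambda_{\mu_*}$. With probability at least $1-M^{-150}$, the oracle solution obeys (3.2) at $\mu_*$, and for every $\ell$,*
$$\frac{\|\Sigma_\ell^{1/2}r\|}\lambda=\frac{\operatorname{aff}_{\mu_*}(\ell)}{t_{\mu_*}}\Big(1+O\Big(\varepsilon_{\mu_*}+\sqrt{\log M/q_{\mu_*}(\ell)}\Big)\Big). \tag{8.11}$$
*The same holds if one fixed covariate is deleted.*

*Proof.* Stars denote values at $\mu_*$. Put $\varepsilon=\varepsilon_{\mu_*}$ and $\varepsilon_0=\Delta/\sqrt{D_2^*}=O(\varepsilon/(1+t_*^2))$.

Apply Lemma 8.3, with $\nu=2\mu_*$, at $\lambda$ and on a grid of spacing $M^{-25}$ in $[\lambda,M^2]$. Assume also that $\|y\|\le M$. Deleting a covariate changes $\sqrt{mQ(t)}$ by at most 1, so that case needs no separate treatment. The rest of the proof is deterministic. Note that $u_a(\nu)=u_a^*/(2-u_a^*)$, so $D_2(\nu)\ge D_2^*/4$.

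*Step 1: $k\ge1$ and $\mu<\nu$.* Suppose not. Since $\mu U_\mu$ increases to $\Sigma$ and $\tau\ge1$, we have $\omega\ge\nu\|U_\nu h\|\ge(1-2\varepsilon_0)\nu\sqrt{D_2(\nu)}$. Jensen's inequality and $D_3/D_2\ge\delta$ give
$$\nu^2D_2(\nu)=\mu_*^2\sum_a\frac{(u_a^*)^2}{(1-u_a^*/2)^2}\ge\frac{\mu_*^2D_2^*}{(1-\delta_*/2)^2}\ge\frac{\mu_*^2D_2^*}{1-0.75\,\delta_*}.$$
On the other hand, $(\lambda/t_*)^2\le\mu_*^2D_2^*/(1-0.6\,\delta_*)$. As $t=\lambda/\omega$, we obtain
$$\log(t/t_*)\le C\varepsilon_0-c\delta_*. \tag{8.12}$$

Also $u/(2-u)\le u(1+u)/2$ on $[0,1]$, so $D_1(\nu)\le D_1^*(1+\delta_*)/2$. Lemma 8.3 gives $\sqrt{mQ(t)}\le\sqrt{D_1(\nu)}+2\Delta$, whence
$$\log\big(Q(t)/Q(t_*)\big)\le C\varepsilon_0-(1-\delta_*)/2. \tag{8.13}$$

If $\delta_*\ge1/2$, then (8.12) and (8.1) bound the left side of (8.13) below by a positive constant. If $\delta_*<1/2$, they bound it below by $-C\varepsilon$. Either way, (8.13) is contradicted when $c_0$ is small.

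*Step 2: the calibration holds approximately.* Let $\lambda'$ be $\lambda$ or a grid point, and suppose that $k\ge1$ and $\mu<\nu$ there. Then $D_1(\mu)\ge D_2(\mu)\ge D_2^*/4$, so
$$k=(1+O(\varepsilon_0))D_1(\mu)=(1+O(\varepsilon_0))\,mQ(t). \tag{8.14}$$
Insert $\omega=\tau\mu\|U_\mu h\|$ and $\|\beta\|=\omega\|\xi\|/(k\mu)$ into $1=\tau^2-\|\beta\|^2$. This gives
$$\frac{\mu^2D_2}{\omega^2}=\frac{D_2}{\|U_\mu h\|^2}-\frac{D_2\|\xi\|^2}{k^2}=1-v_2(t)\delta(\mu)+O(\varepsilon_0).$$
If $t\ge0.4$, then $1-v_2(t)\ge c$, and therefore
$$\lambda'^2=(1+O(\varepsilon_0))H(\mu,t). \tag{8.15}$$

*Step 3: $t\ge0.4$ at $\lambda$.* Suppose not. At penalty $M^2$ we have $t\ge M$. So by (8.4), some grid point $\lambda'>\lambda$ has $t\in[0.4,0.5]$.

At that point $Q(t)>0.6$. Hence $k\ge1$ and $D_1(\mu)>m/2$, which forces $\mu<\mu_*$. Now (8.15) and Lemma 8.1 give $\lambda'^2\le(1+O(\varepsilon_0))(0.5/0.67)\lambda^2<\lambda^2$, a contradiction.

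*Step 4: stability.* Put $x=\log(\mu/\mu_*)$, $z=\log(t/t_*)$ and $J=\int_0^x\delta(\mu_*e^s)\,ds$. Both $J$ and $x-J$ have the sign of $x$. By Lemma 8.1, equations (8.14) and (8.15) become
$$\log\big(Q(t_*)/Q(t)\big)=x-J+O(\varepsilon_0),\qquad b_1J+b_2z=O(\varepsilon_0),$$
for some $b_1\ge1$ and $b_2\in[1,2]$.

Suppose $x\ge0$. The first relation and (8.1) give $z\ge-C\varepsilon_0$. The second then gives $|z|+J\le C\varepsilon_0$. Returning to the first, we get $x\le C\varepsilon$. The case $x\le0$ is symmetric. Thus
$$t=(1+O(\varepsilon_0))\,t_*,\qquad\mu=(1+O(\varepsilon))\,\mu_*.$$

*Step 5: conclusion.* Replacing $\mu$ by $\mu_*$ multiplies $U_\mu$ and $F_{\ell,\mu}$ on the right by a diagonal matrix $I+O(\varepsilon)$. From $\lambda=t\tau\mu\|U_\mu h\|$, we also get $\tau=(1+O(\varepsilon))\tau_*$.

The claim about $k$ is now (8.14). The others follow from (8.9), (8.10) and the identities
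$$\|\beta\|_1=\frac{\lambda\|\xi\|_1}{tk\mu},\qquad r=\tau\mu\,\Sigma^{-1/2}U_\mu h,\qquad\frac{\|\Sigma_\ell^{1/2}r\|}\lambda=\frac{\|F_{\ell,\mu}h\|}{t\,\|U_\mu h\|}.$$
For the first, we use that $v_1$ decreases while $tv_1$ increases and is at least $c$. For the second, we use that the squared singular values of $\Sigma^{-1/2}U_\mu$ are $u_a(1-u_a)/\mu$. ∎

### 8.5. Proofs of the results of Section 3

**Proof of Theorem 3.1.** Take an $M^{-25}$-net, of at most $M^{27}$ points, within the set of admissible penalties obeying (3.1). By Proposition 8.4, with probability at least $1-M^{-120}$, every net point has $\|\Sigma_\ell^{1/2}r\|\le Cc_1\lambda/\sqrt{\log M}$ for all $\ell\ne1$.

The outside points are independent of $r$. If $c_1$ is small, a union bound gives $|y_j^Tr|\le\lambda/2$ for all of them and all net points, with probability at least $1-M^{-10}$. All data points have norm at most $M$ except with probability $e^{-cM^2}$. Then (8.4) yields (8.2) on the whole set. ∎

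**Proof of Theorem 3.2.** Let $\mathcal I$ be the interval of admissible penalties. It suffices to prove (3.2) for the oracle throughout $\mathcal I$. The difficulty is that $k$ is not continuous in $\lambda$.

Let $\mathcal B_0\subset\mathcal I$ be the set where the estimates (3.2) of Proposition 8.4 fail. Define $\mathcal B_j$ in the same way with covariate $j$ deleted. By Fubini's theorem, each set has expected length at most $M^{-149}$. So with probability at least $1-M^{-40}$, the set $\mathcal B_0$ has length less than $M^{-100}$ and misses the right endpoint of $\mathcal I$.

Condition on the problem without $j$, and let $\psi(\lambda)=w(\lambda)/\lambda$ along its path. Apply Rice's formula on each nonconstant piece. With $s=1/\|\psi\|$, the solutions of $|G_j^T\psi(\lambda)|=1$ have intensity at most
$$2s(1+s)\varphi(s)\,\|\psi'(\lambda)\|\le2\|\psi'(\lambda)\|.$$
Constant pieces and endpoints almost surely contain no solution. By (8.4), with probability at least $1-M^{-100}$, no solution lies in $\mathcal B_j$, for any $j$.

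Call $\lambda$ a *knot* if the oracle support is not locally constant there. At a knot, some $j$ has $\beta_j=0$ and $|G_j^Tw|=\lambda$. The solution then agrees with the solution without $j$, so (3.2) holds at every knot in $\mathcal I$.

Moreover, this $j$ is almost surely unique. Indeed, along the path with two covariates deleted, one of them attains equality at finitely many penalties, and the other almost surely attains it at none of these. Thus $k$ at a knot differs by at most one from its values on either side.

It follows that each $\lambda\in\mathcal I$ is within $M^{-100}$ of some $\lambda'$ at which (3.2) holds, with $|k(\lambda)-k(\lambda')|\le1$. To find $\lambda'$, move right toward a nearby point outside $\mathcal B_0$, stopping at the first knot if there is one.

Between $\lambda$ and $\lambda'$, the predicted values and $\varepsilon_\mu$ change by a factor $1+O(M^{-80})$, by Lemma 8.1. By (8.4), the quantities $\|r\|^2$ and $\|\beta\|_1=(r/\lambda)^T(y-r)$ change by $O(M^{-60})$. These changes, and one unit in $k$, are within the tolerances of (3.2), since $\varepsilon_\mu D_1\ge1$, $\varepsilon_\mu v_1(t_\mu)\sqrt{D_2}\ge c$ and $\mu\ge M^{-11}$. ∎

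**Proof of Theorem 3.3.** Given cluster 1, the probability of (8.2) is
$$\prod_{\ell\ne1}\Big(1-Q\big(\lambda/\|\Sigma_\ell^{1/2}r\|\big)\Big)^{N_\ell}.$$
Insert (8.11), and use $1-\sum x_j\le\prod(1-x_j)\le e^{-\sum x_j}$. ∎

**Proof of Corollary 3.4.** Here $u_a=1/(1+(xa/d_0)^2)$, and the nonzero singular values of $F_{2,\mu}$ are $u_1,\dots,u_{d_0}$. Riemann sums give
$$D_1\sim\frac{\pi d_0}{2x},\qquad D_2\sim\frac{\pi d_0}{4x},\qquad q_\mu(2)\asymp d_0,\qquad\operatorname{aff}_\mu(2)^2\to\frac4\pi\int_0^x\frac{ds}{(1+s^2)^2}.$$
The last limit is the left side of (3.4), and it increases from 0 to 1 with $x$. Also $t_\mu^2\sim2(1-b)\log p$, so $\mu$ is eventually admissible and $\varepsilon_\mu\to0$.

Hence $V^+\to0$ if $x<x_*$, and $V^-\to\infty$ if $x>x_*$. Theorems 3.2 and 3.3 complete the proof. ∎

### 8.6. Proof of Theorem 4.1

**(a)** Condition on the labels. With probability tending to one, every cluster has $(1+o(1))\rho d$ points. Put $z_0=\sigma^2/\eta\le1/4$, and consider the scales $\mu=z\eta/d$ with $z\in[z_0,9]$. Writing $u=1/(1+z)$, we have, uniformly in $z$,
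$$D_1=d\,(u+z_0/z+o(1)),\qquad D_2=d\,(u^2+o(1)).$$
Since $0.1\le u+z_0/z\le2$, these scales are eventually admissible, with $\varepsilon_\mu\to0$. Up to numerical constants,
$$t_\mu\asymp\sqrt{\log\rho},\qquad\lambda_\mu\asymp\eta z\sqrt{\log\rho/d}. \tag{8.16}$$

The covariances agree on the range of $P_0$. So for $\ell\ne1$,
$$\|F_{\ell,\mu}\|_F^2\le d_0+\mu^{-2}\operatorname{tr}\big((I-P_0)\Sigma_\ell\Sigma\big)=d_0+O(d^2/n).$$
Thus $\operatorname{aff}_\mu(\ell)^2=O(d^{-\gamma})$, and (3.1) holds. Theorems 3.1 and 3.2 now apply to all these scales and all $N$ regressions at once. There are no false discoveries, there are between $d/11$ and $3d$ true ones, and
$$\|r\|^2=\tau_\mu^2\big(\sigma^2+\eta(1-u)^2\big)+o(1).$$

Up to $o(1)$, this is at most $3.2\sigma^2$ at $z=z_0$, and at least $4.2\sigma^2$ at $z=9$. So some intermediate scale has $\|r\|=2\sigma$. The LASSO solution there is $\beta^\star$, by uniqueness.

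By (3.2) and (8.1), $\|\beta^\star\|_1\asymp\sqrt{d/\log\rho}$. The second step therefore uses $\lambda\asymp\alpha\sqrt{\log\rho/d}$. By (8.16), this penalty corresponds to some $z\in[z_0,9]$ whenever $C\sigma^2\le\alpha\le c\eta$.

**(b)** In this part, constants may depend on $\eta$. Condition on $y_i$ and its label, say 1. We may assume that $\|P_0y_i\|\ge c$ and $\|y_i\|\le C$. The pairs $T_j=(\|y_j\|,y_i^Ty_j)$ are then independent. Let $\mathcal L_\ell$ be the law of $T_j$ given label $\ell$.

Write
$$y_i^Ty_j=\|P_0y_i\|\,\|P_0y_j\|\,(X+W),$$
where $X$ is the cosine of the angle between $P_0y_i$ and $P_0y_j$. Its density is proportional to $(1-x^2)^{(d_0-3)/2}$. It is independent of $\|P_0y_j\|$ and $(I-P_0)y_j$, which together determine $W$ and $\|y_j\|$.

Except with probability $N^{-2}$, we have $|X|\le C\sqrt{\log N/d_0}$ and $|W|\le C\sqrt{\log N/d}$. In this range, a shift by $W$ changes the log density of $X$ by at most
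$$\zeta=C\log N\sqrt{d_0/d}=o(1).$$
Replacing $W$ by zero gives a law for $T_j$ that does not depend on $\ell$. Comparing both $\mathcal L_1$ and $\mathcal L_\ell$ with this law, we obtain
$$\mathcal L_1(B)\le e^{2\zeta}\mathcal L_\ell(B)+O(N^{-2})\quad\text{for every event }B.$$

Given the other pairs, take $B$ to be the set of values of $T_j$ for which $j$ is picked. Average over $\ell=1,\dots,L$ and sum over $j$. The expected number of true neighbors is at most $e^{2\zeta}K/L+O(1/N)$.

**(c)** The total size $M$ is still polynomial in $d$. With probability tending to one, the rotated eigenvectors of different copies all have squared inner products $O(\log d/n)$. A cluster $\ell$ from another copy then obeys
$$\|F_{\ell,\mu}\|_F^2\le\mu^{-2}\operatorname{tr}\Sigma_\ell\Sigma=O(d^2\log d/n).$$
So (3.1) still holds, and the proof of (a) applies. The proof of (b) compares only the $L$ clusters within one copy, and it applies with the new total number of points in place of $N$.

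Finally, the pooled covariance is an average of $n^2$ independent matrices. Each has mean $(1+\sigma^2)I/n$ and Frobenius norm $O(d_0^{-1/2})$. The expected Frobenius distance from the mean is therefore $o(1/n)$. ∎
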